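# Line Search Fixed Point Algorithms with the Exact Optimal Relative Residual: Application to Constrained Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka bounded the ratio of the final to the initial residual for line search fixed point algorithms with nonlinear conjugate gradient directions, provided that Wolfe-type step sizes exist. The best known guarantee valid for every nonexpansive mapping is the bound $2K/(N+1)$ of Halpern's iteration, where $N$ counts iterations and $K$ bounds the distance to the fixed points divided by the initial residual. We compute the exact minimax value of this ratio, for all $N$ and $K$, over deterministic methods that may try several points in each iteration. It is strictly below Halpern's bound unless $4K^2=N+1$, and the saving in iterations can be an arbitrarily large factor. When every evaluation of the mapping is counted, we determine the complexity up to absolute constants, both for nonexpansive mappings and for constrained smooth convex optimization. We also weaken the hypotheses of Iiduka's theorems for the PRP+ and HS+ directions and replace their sublinear rates by linear ones.

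## 1 Introduction

Let $H$ be a real Hilbert space and let $T\colon H\to H$ be nonexpansive with a nonempty fixed point set. We study the problem
$$\text{Find } x^\star\in \mathrm{Fix}(T):=\{x\in H: T(x)=x\},\tag{1.1}$$
and measure progress by the residual $F:=\mathrm{Id}-T$.

The Krasnosel'skiĭ–Mann algorithm with a constant step size in $(0,1)$ has $\|F(x_n)\|=O(n^{-1/2})$ [2]. Line searches for it were developed in [6, 14]. Iiduka [9] combined a line search with nonlinear conjugate gradient directions. With $g_n:=F(x_n)$ and $d_0:=-g_0$, his algorithm is
$$x_{n+1}:=x_n+\alpha_nd_n,\qquad d_{n+1}:=-g_{n+1}+\beta_nd_n,\tag{1.2}$$
where $\alpha_n\in(0,1]$ satisfies, for fixed $0<\delta\le\sigma<1$, the Wolfe-type conditions
$$\|g_{n+1}\|^2-\|g_n\|^2\le\delta\alpha_n\langle g_n,d_n\rangle,\qquad \langle g_{n+1},d_n\rangle\ge\sigma\langle g_n,d_n\rangle.\tag{1.3}$$
For five choices of $\beta_n$, under hypotheses that depend on the choice, Theorems 2.1–2.6 of [9] give $\|g_n\|\to0$ and
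$$\frac{\|g_n\|}{\|g_0\|}=O\Big(\Big\{\sum_{k=0}^n\alpha_k\Big\}^{-1/2}\Big).\tag{1.4}$$

These results presuppose that (1.3) can be satisfied. For the planar rotation through an angle $\theta$,
$$\|F(x_0-\alpha g_0)\|^2=\{1-2\alpha(1-\alpha)(1-\cos\theta)\}\|g_0\|^2,$$
so not even $\alpha_0$ exists when $2(1-\cos\theta)<\delta$. We therefore ask which bound on the relative residual can be guaranteed for every $T$. The answer depends on a number $K$ such that
$$\mathrm d(x_0,\mathrm{Fix}(T))\le K\|g_0\|.\tag{1.5}$$
Necessarily $K\ge1/2$.

The benchmark is Halpern's iteration $x_{n+1}:=\frac1{n+2}x_0+\frac{n+1}{n+2}T(x_n)$ [7]. Following the $O(1/N)$ rate of Sabach and Shtern [17], Lieder [13] and Kim [10] proved
$$\|F(x_N)\|\le\frac{2\,\mathrm d(x_0,\mathrm{Fix}(T))}{N+1}\le\frac{2K}{N+1}\|g_0\|.\tag{1.6}$$
Park and Ryu [16] showed that no deterministic method improves the first inequality. Later work provides $o(1/N)$ rates for each fixed mapping [1, 20], adaptive anchor weights [8], and further methods attaining (1.6) [19]. To our knowledge, none of it lowers the worst-case guarantee for given $N$ and $K$. However, the example in [16] has $4K^2=N+1$, and so it leaves every other value of $K$ open.

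As in (1.4), we first count iterations rather than trial points. An *$N$-iteration method* is given $x_0$ and $T(x_0)$. In iteration $n=1,\dots,N$, it deterministically chooses a finite-dimensional affine subspace $L_n$ from what it has seen, and it learns $T$ on $L_n$. It returns $x_0$ or a point of some $L_n$. Halpern's iteration, where $L_n$ is a point, and (1.2) with any line search, where $L_n$ is a line, are such methods.

For $\varepsilon\in(0,1)$, put $A:=\operatorname{artanh}\varepsilon$ and
$$K_N(\varepsilon):=\frac12\min_{0\le a\le A}\sqrt{\{1+N\varepsilon(A-a)\}^2+N^2\varepsilon^2\cosh^2a}.\tag{1.7}$$
Our main result is that **the minimax relative residual of $N$-iteration methods under (1.5) is exactly the solution $\varepsilon$ of $K_N(\varepsilon)=K$** (Theorems 2.1, 2.2 and 2.5).

To interpret this, let $\Gamma(\varepsilon):=\min_{0\le a\le A}\sqrt{(A-a)^2+\cosh^2a}$. Then
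$$N\varepsilon\Gamma(\varepsilon)\le 2K_N(\varepsilon)\le1+N\varepsilon\Gamma(\varepsilon).\tag{1.8}$$
For large $K$, reaching the ratio $\varepsilon$ thus takes about $2K/(\varepsilon\Gamma(\varepsilon))$ iterations, whereas (1.6) requires about $2K/\varepsilon$. The gain $\Gamma(\varepsilon)$ always exceeds $1$. It is small for small $\varepsilon$ and unbounded as $\varepsilon\to1$, that is, when only a small sufficient decrease is requested.

| $\varepsilon$ | $\to0$ | $0.5$ | $0.9$ | $0.99$ | $\to1$ |
|---|---|---|---|---|---|
| $\Gamma(\varepsilon)$ | $1+\varepsilon^2/4+O(\varepsilon^4)$ | $1.074$ | $1.470$ | $2.255$ | $\sim\frac12\log\frac1{1-\varepsilon}$ |

We prove three further results.

- If every evaluation of $T$ is counted, the complexity is $\Theta(K/A+\log K)$. The gain over (1.6) remains unbounded (Theorem 2.3).
- For the PRP+ and HS+ directions, the convergence theorems of [9] hold without boundedness and with plain descent in place of sufficient descent. Under sufficient descent, (1.4) improves to a linear rate (Theorem 2.4).
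- For constrained smooth convex optimization, the complexity is $\Theta(\sqrt{K/A}+\log K)$ (Theorem 3.1).

In what follows, $g_0\ne0$ and $M:=(\mathrm{Id}+T)/2$. Nonexpansivity of $T$ is equivalent to
$$\langle F(x)-F(x'),M(x)-M(x')\rangle\ge0\qquad(x,x'\in H),\tag{1.9}$$
and it implies that $F$ is monotone. The constants hidden in $O$ and $\Theta$ in Sections 2 and 3 are absolute.

## 2 Line search fixed point algorithms based on coupled anchors

Our algorithm places several anchors on the steepest descent line and runs coupled Halpern iterations from them. Its coefficients come from
$$\omega(c):=\begin{cases}\sqrt{\varepsilon^2-c^2}&(0\le c\le\varepsilon^2),\\(1-c)\sinh A&(\varepsilon^2\le c\le1),\end{cases}\qquad I(c):=\int_c^1\omega'(s)^2\,ds.$$
The graph of $\omega$ is a circular arc followed by its tangent through $(1,0)$. Hence $\omega$ is $C^1$ and $c^2+\omega(c)^2\ge\varepsilon^2$. For $c=\varepsilon\tanh b$ with $0\le b\le A$,
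$$\omega(c)=\frac{\varepsilon}{\cosh b},\qquad\omega'(c)=-\sinh b,\qquad I(c)=\varepsilon(A-b)+c.\tag{2.1}$$

The radicand in (1.7) is strictly convex in $a$ and has a negative derivative at $0$. From now on, $a\in(0,A]$ is its minimizer, and
$$t:=N/2,\qquad\zeta:=t\varepsilon(A-a),\qquad\kappa:=t\cosh^2a.$$
The definition of $K_N$ and the optimality condition for $a$ give
$$K_N(\varepsilon)^2=(\zeta+\tfrac12)^2+\kappa t\varepsilon^2,\qquad\kappa\varepsilon\tanh a\le\zeta+\tfrac12,\tag{2.2}$$
where the inequality is an equality if $\zeta>0$. The sign of the derivative at $A$ shows that $a=A$ if and only if $(N+1)\varepsilon^2\le1$.

**Algorithm 2.1.**

*Step 0.* Take $N\ge1$, $\varepsilon,\Delta\in(0,1)$ and $x_0\in H$. Set $m:=1+\lceil(A-a)/\Delta\rceil$ and choose equally spaced $A=b_1>\dots>b_m=a$. Put $c_j:=\varepsilon\tanh b_j$, $\omega_j:=\omega(c_j)$, $\mathbf c:=(c_j)_{j=1}^m$, $\boldsymbol\omega:=(\omega_j)_{j=1}^m$, $c_0:=1$ and $c_{m+1}:=0$.

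*Step 1.* Define the symmetric tridiagonal $m\times m$ matrix $\Lambda$ by
$$v^\top\Lambda v=\sum_{j=1}^{m+1}\frac{(v_j-v_{j-1})^2}{c_{j-1}-c_j}\qquad(v_0=v_{m+1}=0).$$
With $\mathbf e_m$ the last coordinate vector, set
$$D:=\operatorname{diag}\Big(\frac{(\Lambda\boldsymbol\omega)_j}{\omega_j}\Big),\quad E:=tD-\frac{\kappa}{2c_m}\mathbf e_m\mathbf e_m^\top,\quad\psi:=\Lambda^{-1}\Big(2E\mathbf c+\frac\zeta{c_m}\mathbf e_m\Big).$$

*Step 2.* Set $w_j:=x_0-\{\psi_j+(1-c_j)/2\}g_0$ and $u^1:=w\in H^m$.

*Step 3.* With $S(u)_j:=T(u_j)+c_jg_0$, compute for $n=1,\dots,N-1$
$$u^{n+1}:=S(u^n)+\frac N{n+1}\{(N-n)\Lambda+nD\}^{-1}\Lambda\,(w-S(u^n)).$$

*Step 4.* Return a component of $u^N$ with the smallest residual.

Matrices act on $H^m$ by combining components, and $D_j,E_j$ denote diagonal entries. Algorithm 2.1 is an $N$-iteration method with $m\le2+A/\Delta$ trial points per iteration. Lemma 2.3 shows that it is well defined. Unlike Halpern's iteration, it needs $N$ and $\varepsilon$ in advance.

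### 2.1 Convergence rate of Algorithm 2.1

**Theorem 2.1.** *Suppose that (1.5) holds with $K\le\sqrt{1-\Delta^2}\,K_N(\varepsilon)$. Then Algorithm 2.1 returns $x$ with*
$$\|x-T(x)\|\le\varepsilon\|x_0-T(x_0)\|.$$
*If $(N+1)\varepsilon^2\le1$, then $m=1$ and the condition $K\le K_N(\varepsilon)$ suffices.*

#### 2.1.1 Proof of Theorem 2.1

The first lemma extends Halpern's iteration to operator-valued weights. For $B=\mathrm{Id}$, it is the known potential argument behind (1.6); see [4, 13, 16].

**Lemma 2.1.** *Let $S$ be nonexpansive on a Hilbert space, and let $B$ be self-adjoint and boundedly invertible with $0\prec B\preceq\mathrm{Id}$. Let $u^1:=w$ and*
$$u^{n+1}:=S(u^n)+\frac N{n+1}\{(N-n)\mathrm{Id}+nB\}^{-1}(w-S(u^n)).$$
*Then $G:=u^N-S(u^N)$ satisfies*
$$\tfrac N2\|G\|^2+\langle G,B^{-1}(u^N-\tfrac12G-w)\rangle\le0.$$

*Proof.* Translate so that $w=0$. Put $\Theta_n:=\frac nN\{(N-n)\mathrm{Id}+nB\}$, so that $0\prec\Theta_n\preceq n\,\mathrm{Id}$ and $\Theta_N=NB$. Define
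$$p_n:=\tfrac12(u^n-S(u^n)),\qquad y_n:=u^n-p_n,\qquad V_n:=\|p_n\|^2+\langle p_n,\Theta_n^{-1}y_n\rangle.$$
Since $y_1=-p_1$, we have $V_1\le0$.

Fix $n<N$, and put $\nu:=n/(n+1)$ and $P:=\mathrm{Id}-\nu\Theta_n^{-1}$. The identity $\nu^{-1}\Theta_n=\mathrm{Id}+\nu\Theta_{n+1}$ gives $P^{-1}=\mathrm{Id}+\nu^{-1}\Theta_{n+1}^{-1}$, and so $0\prec P\preceq\nu\,\mathrm{Id}$. The update reads $y_{n+1}=P(y_n-p_n)-p_{n+1}$. Therefore
$$\begin{aligned}&\nu^{-1}V_{n+1}-\nu V_n+\langle p_{n+1}-p_n,y_{n+1}-y_n\rangle\\&\quad=\nu^{-1}\|p_{n+1}\|^2+\langle p_{n+1},P^{-1}y_{n+1}-y_n\rangle-\nu\|p_n\|^2+\langle p_n,Py_n-y_{n+1}\rangle\\&\quad=\langle p_{n+1},(\nu^{-1}\mathrm{Id}-P^{-1})p_{n+1}\rangle+\langle p_n,(P-\nu\,\mathrm{Id})p_n\rangle\le0.\end{aligned}$$
The inner product in the first line is nonnegative by (1.9) applied to $S$. Induction gives $V_N\le0$, which is the claim. ∎

Rescale so that $\|g_0\|=1$. Let $z$ be the fixed point nearest to $x_0$, and put
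$$Z:=M(x_0)-z,\qquad F_j:=F(u^N_j),\qquad G_j:=F_j-c_jg_0.$$

**Lemma 2.2.** *Run Steps 2 and 3 with any $1=c_0>\dots>c_{m+1}=0$, the corresponding $\Lambda$, any $\psi\in\mathbb R^m$, and any diagonal $D$ with $0\prec D\preceq\Lambda$. Then*
$$t\sum_{j=1}^mD_j\|G_j\|^2+\sum_{j=1}^m(\Lambda\psi)_j\langle G_j,g_0\rangle\le\frac{\langle F_m,Z\rangle}{c_m}.\tag{2.3}$$

*Proof.* Give $H^m$ the inner product $\sum_jD_j\langle u_j,v_j\rangle$. Then $S$ is nonexpansive because $D$ is diagonal, and $B:=\Lambda^{-1}D$ is self-adjoint with $0\prec B\preceq\mathrm{Id}$. With $Y_j:=M(u_j^N)-M(x_0)$, we have $u^N_j-\frac12G_j-w_j=Y_j+\psi_jg_0$. By Lemma 2.1, the left side of (2.3) is at most $-\sum_{i,j}\Lambda_{ij}\langle G_i,Y_j\rangle$.

Now apply (1.9) to consecutive points of the chain $x_0,u_1^N,\dots,u_m^N,z$. Put $F_0:=g_0$, $F_{m+1}:=0$, $Y_0:=0$ and $Y_{m+1}:=-Z$, so that $G_0=G_{m+1}=0$. Then
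$$0\le\sum_{j=1}^{m+1}\frac{\langle F_j-F_{j-1},Y_j-Y_{j-1}\rangle}{c_{j-1}-c_j}=\sum_{i,j=1}^m\Lambda_{ij}\langle G_i,Y_j\rangle+\frac{\langle G_m,Z\rangle}{c_m}+\langle g_0,Z\rangle.$$
The last two terms add up to $\langle F_m,Z\rangle/c_m$. ∎

**Lemma 2.3.** *The matrices in Step 1 satisfy*

*(i) $0\prec D\preceq\Lambda$ and $E\succ0$;*

*(ii) $t\,\boldsymbol\omega^\top\Lambda\boldsymbol\omega\ge\zeta+t\varepsilon^2/c_m-\zeta\Delta^2/3$.*

*Proof.* (i) Put $\omega_0:=\omega_{m+1}:=0$ and $s_j:=(\omega_j-\omega_{j-1})/(c_{j-1}-c_j)$, so that $(\Lambda\boldsymbol\omega)_j=s_j-s_{j+1}$. By (2.1),
$$s_1=\sinh A,\qquad\sinh b_j<s_j<\sinh b_{j-1}\ \ (2\le j\le m),\qquad s_{m+1}=-1/\sinh a.$$
Hence $D\succ0$ and $tD_m\ge t(\sinh a+1/\sinh a)/\omega_m=\kappa/c_m$, which gives $E\succ0$. Since $(\Lambda-D)\boldsymbol\omega=0$, the classical ground state identity yields
$$v^\top(\Lambda-D)v=\sum_{j=2}^m\frac{\omega_j\omega_{j-1}}{c_{j-1}-c_j}\Big(\frac{v_j}{\omega_j}-\frac{v_{j-1}}{\omega_{j-1}}\Big)^2\ge0.$$

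(ii) For $j\le m$, the number $s_j$ is the mean of $-\omega'$ over $[c_j,c_{j-1}]$. The variance of a function is at most a quarter of its squared oscillation, so
$$I(c_m)-\sum_{j=1}^m(c_{j-1}-c_j)s_j^2\le\sum_{j=2}^m\tfrac14(c_{j-1}-c_j)(\sinh b_{j-1}-\sinh b_j)^2.$$
If $h\le\Delta$ is the spacing of the $b_j$, the $j$th term on the right equals
$$\varepsilon\sinh h\,\sinh^2\frac h2\cdot\frac{\cosh^2((b_{j-1}+b_j)/2)}{\cosh b_{j-1}\cosh b_j}\le\frac{\varepsilon h^3}3,$$
because $\cosh$ is log-convex and $h\le1$. These terms sum to at most $\varepsilon(A-a)\Delta^2/3$. The claim follows from $\boldsymbol\omega^\top\Lambda\boldsymbol\omega=\sum_{j\le m}(c_{j-1}-c_j)s_j^2+\omega_m^2/c_m$, $tI(c_m)=\zeta+tc_m$ and $c_m^2+\omega_m^2=\varepsilon^2$. ∎

*Proof of Theorem 2.1.* Put $W:=Z-\zeta g_0$. By (1.9), $\langle g_0,Z\rangle\ge0$. Thus (2.2) gives $(\zeta+\frac12-\kappa c_m)\langle g_0,W\rangle\ge0$, whether $\zeta=0$ or $\zeta>0$. Since $x_0-z=W+(\zeta+\frac12)g_0$,
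$$K^2\ge\|W\|^2+2\kappa c_m\langle g_0,W\rangle+(\zeta+\tfrac12)^2.$$
Together with $\langle G_m,W\rangle\le\frac\kappa2\|G_m\|^2+\frac1{2\kappa}\|W\|^2$, this gives
$$\langle F_m,Z\rangle\le\frac\kappa2\|G_m\|^2+\zeta\langle G_m,g_0\rangle+c_m\zeta+\frac{K^2-(\zeta+\frac12)^2}{2\kappa}.$$
Insert this into (2.3). The definitions of $E$ and $\psi$ complete the squares, and (2.2) leads to
$$\sum_jE_j(\|F_j\|^2-c_j^2)\le\zeta+\frac{t\varepsilon^2}{2c_m}+\frac{K^2-K_N(\varepsilon)^2}{2\kappa c_m}.$$
On the other hand, $\kappa\omega_m^2=t\varepsilon^2$ and Lemma 2.3(ii) give
$$\sum_jE_j(\varepsilon^2-c_j^2)=t\,\boldsymbol\omega^\top\Lambda\boldsymbol\omega-\frac{t\varepsilon^2}{2c_m}\ge\zeta+\frac{t\varepsilon^2}{2c_m}-\frac{\zeta\Delta^2}3.$$
Subtraction yields
$$\sum_jE_j(\|F_j\|^2-\varepsilon^2)\le\frac{\zeta\Delta^2}3+\frac{K^2-K_N(\varepsilon)^2}{2\kappa c_m}.$$
By (2.2), $\kappa c_m\zeta\le K_N(\varepsilon)^2$, so the right side is nonpositive. As $E\succ0$, some $j$ has $\|F_j\|\le\varepsilon$. If $(N+1)\varepsilon^2\le1$, then $a=A$, $m=1$ and $\zeta=0$, so $K\le K_N(\varepsilon)$ is enough. ∎

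### 2.2 Optimality of Algorithm 2.1

**Theorem 2.2.** *Let $H$ be infinite-dimensional and $\varepsilon\in(0,1)$. For every $N$-iteration method, there is a nonexpansive $T$ satisfying (1.5) with $K=K_N(\varepsilon)$ for which the returned point has $\|F(x)\|\ge\varepsilon\|g_0\|$.*

#### 2.2.1 Proof of Theorem 2.2

We attach a nonlinear planar mapping to the coordinate shift used in [16]. Write points of $\mathbb R^{N+1}$ as $(\xi,v_1,\dots,v_N)$, and let $X_n$ be the span of the first $n$ coordinate vectors.

**Lemma 2.4.** *There is a nonexpansive $T_0$ on $\mathbb R^{N+1}$ with a fixed point of norm $K_N(\varepsilon)$ such that*

*(i) $T_0(0)=(1,0,\dots,0)$, and $T_0(X_n)\subset X_{n+1}$ for $1\le n\le N$;*

*(ii) $\|x-T_0(x)\|\ge\varepsilon$ for all $x\in X_N$.*

*Proof.* The function $c\mapsto(1-c)/2+tI(c)$ is strictly decreasing on $[0,1]$ and vanishes at $1$. Let $c(\xi)$ be its inverse, extended by $1$ to the left and by $0$ to the right. Define
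$$\Phi(\xi,0):=\big(\xi+c(\xi),\ \sqrt N\,\omega(c(\xi))\big).$$
Where $0<c<1$, put $s:=N\omega'(c)^2$. Then $c'=-2/(1+s)$, and so $(1+c')^2+sc'^2=1$. Hence $\Phi(\cdot,0)$ is a curve of unit speed, and it is nonexpansive.

Let $\rho:=t\varepsilon\cosh a$ and $p:=(\zeta+\frac12,\rho/\sqrt N)$. With $c=c(\xi)$ and $\omega=\omega(c)$,
$$\begin{aligned}\tfrac12\{\|\Phi(\xi,0)-p\|^2-\|(\xi,0)-p\|^2\}&=c\big(\xi-\tfrac{1-c}2-\zeta\big)+t\omega^2-\rho\omega\\&\le c(tI(c)-\zeta)+t\omega^2-\rho\omega.\end{aligned}$$
For $c=\varepsilon\tanh b\le\varepsilon^2$, (2.1) turns the last expression into
$$\frac{t\varepsilon^2}{\cosh b}\{\cosh b+(a-b)\sinh b-\cosh a\},$$
which is nonpositive because $\cosh$ is convex. On $[\varepsilon^2,1]$, the expression is affine in $c$, since $cI(c)+\omega^2=(1-c)\sinh^2A$. It equals $-\zeta\le0$ at $c=1$, so it is nonpositive on that interval too.

Setting $\Phi(p):=p$ therefore preserves nonexpansivity. Kirszbraun's theorem [11] states that a nonexpansive mapping from a subset of $\mathbb R^2$ to $\mathbb R^2$ has a nonexpansive extension to all of $\mathbb R^2$. Extend $\Phi$ in this way and put
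$$T_0(\xi,v_1,\dots,v_N):=(\Phi(\xi,v_N),v_1,\dots,v_{N-1}).$$
This mapping is nonexpansive and satisfies (i). It fixes $(p_1,p_2,\dots,p_2)$, whose norm is $K_N(\varepsilon)$.

If $v_N=0$, the first coordinate of $T_0(x)-x$ is $c$ and the other $N$ coordinates sum to $\sqrt N\omega(c)$. By the Cauchy–Schwarz inequality, $\|x-T_0(x)\|^2\ge c^2+\omega(c)^2\ge\varepsilon^2$. ∎

*Proof of Theorem 2.2.* We use the resisting oracle technique of Nemirovsky and Yudin [15]. Take $x_0=0$ and a unit vector $e_0$, and report $T(0)=e_0$. When the method selects $L_n$, choose a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1}$ and to all points of $L_1,\dots,L_n$.

Let $U\colon\mathbb R^{N+1}\to H$ be the isometry with columns $e_0,\dots,e_N$, and put $T:=UT_0U^*$. For $x\in L_n$, we have $U^*x\in X_n$ whatever the later choices are. By Lemma 2.4(i), $T(x)$ is then determined by $e_0,\dots,e_n$, so it can be reported in iteration $n$. The mapping $T$ is nonexpansive, has $\|g_0\|=1$, and satisfies (1.5). The returned point has $U^*x\in X_N$, and hence $\|F(x)\|\ge\|U^*x-T_0(U^*x)\|\ge\varepsilon$. ∎

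### 2.3 Line search when every evaluation is counted

We now charge for each trial point. Normalize $x_0=0$ and $\|g_0\|=1$, and put $G:=F-g_0$. For $s\ge1$ and $\alpha\ge0$, the equation $x+sG(x)=-\alpha g_0$ has a unique solution, namely the fixed point of the contraction
$$S_{s,\alpha}(x):=\frac{sT(x)+(s-\alpha)g_0}{1+s}.$$
Let $h_s(\alpha)$ be the value of $G$ at this solution. A *probe at $(s,\alpha)$* is a point $x$ with
$$\|x+sG(x)+\alpha g_0\|=(1+s)\|x-S_{s,\alpha}(x)\|\le\tfrac s8\|h_s(\alpha)\|.\tag{2.4}$$
The solution lies at distance $s\|h_s(\alpha)\|$ from $-\alpha g_0$. By (1.6), $\lceil16(1+s)\rceil$ Halpern steps for $S_{s,\alpha}$ from $-\alpha g_0$ produce a probe.

**Algorithm 2.2.**

*Step 0.* Take $\tau\ge1$ and put $s_k:=\max\{1,2^{-k}\tau\}$.

*Step 1.* For $k=0,1,\dots$, compute a probe $x$ at $(s_k,2^k\tau/4)$, until $\|G(x)\|\ge1/4$. Call the last index $p$. Put $Q:=20\cdot2^p$ and take the interval $[0,2^p\tau/4]$.

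*Step 2.* For $k=p,p-1,\dots,1$, compute probes with $s=s_k$ at the two ends and the midpoint of the interval. Keep the half over which $\max\{\log_2\|G(x)\|,-Q\}$ increases more.

*Step 3.* Return a probe at $(\tau,\alpha)$, where $\alpha$ is the right end of the final interval.

**Theorem 2.3.** *Suppose that (1.5) holds, and let $\varepsilon\in(0,1)$.*

*(i) If $N\ge K(1+\sqrt{1-\varepsilon^2})/\varepsilon$, then $N$ iterations with one evaluation each suffice to obtain $\|F(x)\|\le\varepsilon\|g_0\|$.*

*(ii) Algorithm 2.2, which does not use $K$, makes $O(\tau+\log(2+K))$ evaluations. For an absolute constant $C_1$, its output satisfies*
$$\|F(x)\|^2\le\{1-e^{-C_1(1+K/\tau)}\}\|g_0\|^2.$$

*(iii) Let $H$ be infinite-dimensional and $K\ge2$. The least number of evaluations with which a deterministic method can guarantee $\|F(x)\|\le\varepsilon\|g_0\|$ is*
$$\Theta\Big(\frac K{\operatorname{artanh}\varepsilon}+\log K\Big).$$

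Here the evaluation at the returned point is included in the count. For large $K$, the gain over (1.6) in (i) is $2/(1+\sqrt{1-\varepsilon^2})=\Gamma(\varepsilon)+O(\varepsilon^4)$. At $\varepsilon=1/2$ it is $1.072$, against the optimal $1.074$.

#### 2.3.1 Proof of Theorem 2.3

Since $G$ is monotone, the relations $x+sG(x)=v$ and $x'+sG(x')=v'$ imply
$$s\|G(x)-G(x')\|^2\le\langle G(x)-G(x'),v-v'\rangle.\tag{2.5}$$
Parts (i) and (ii) of the next lemma follow from standard arguments for Yosida approximations.

**Lemma 2.5.**

*(i) $h_s(0)=0$ and $\langle h_s(\alpha),g_0\rangle\le0$. Every probe satisfies $\|G(x)-h_s(\alpha)\|\le\frac18\|h_s(\alpha)\|$.*

*(ii) If $s\le\tau$, then $\|h_\tau(\alpha)\|\le\|h_s(\alpha)\|\le(\tau/s)\|h_\tau(\alpha)\|$.*

*(iii) If $\alpha\ge3K+s$, then $\|h_s(\alpha)\|>1/2$.*

*Proof.* Part (i) follows from $G(0)=0$, (2.4) and (2.5). For (ii), monotonicity gives $\langle h_s-h_\tau,\tau h_\tau-sh_s\rangle\ge0$, and hence $(\|h_s\|-\|h_\tau\|)(s\|h_s\|-\tau\|h_\tau\|)\le0$. For (iii), suppose that $h:=h_s(\alpha)$ has norm at most $1/2$. Monotonicity of $F$, applied with the nearest fixed point $z$, gives
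$$0\le\langle g_0+h,-\alpha g_0-sh-z\rangle\le-\alpha/2+s/4+3K/2,$$
so $\alpha<3K+s$. ∎

*Proof of Theorem 2.3.* (i) Put $c:=1-\sqrt{1-\varepsilon^2}$. Apply Lemma 2.2 with $m=1$, $c_1=c$, $D=\Lambda=1/(c(1-c))$ and $\psi_1=Nc$. Since $\|Z\|\le K$, we get
$$t(\|F_1\|^2-c^2)\le(1-c)K\|F_1\|.$$
We have $\varepsilon^2-c^2=2c(1-c)$, so $\|F_1\|>\varepsilon$ would force $N<K\varepsilon/c=K(1+\sqrt{1-\varepsilon^2})/\varepsilon$.

(ii) By Lemma 2.5(i) and (iii), Step 1 stops with $2^p\le24K/\tau+8$. The number of evaluations is $O(\sum_{k\le p}s_k)=O(\tau+p)$.

Put $\phi(\alpha):=\max\{\log_2\|h_\tau(\alpha)\|,-Q\}$. By Lemma 2.5(i) and (ii), a probe with $s=s_k$ estimates $\phi$ with error at most $k+1$. Let $\iota_k$ be the increase of $\phi$ over the interval of length $2^k\tau/4$ held by the algorithm. Then
$$\iota_p\ge Q-p-3\ge17\cdot2^p,\qquad\iota_{k-1}\ge\iota_k/2-2(k+1).$$
Hence $\iota_0\ge17-4\sum_{k\ge1}(k+1)2^{-k}=5$.

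For the final interval $[\alpha',\alpha]$, write $\eta:=\|h_\tau(\alpha)\|$ and $h':=h_\tau(\alpha')$. We have shown that $\eta\ge8\max\{\|h'\|,2^{-Q}\}$. The output $x$ therefore has $\|G(x)-h'\|\ge3\eta/4$. By (2.4), (2.5) and $\alpha-\alpha'=\tau/4$,
$$-\langle G(x)-h',g_0\rangle\ge4\|G(x)-h'\|\big(\|G(x)-h'\|-\eta/8\big)\ge\tfrac{15}8\eta^2.$$
Since $\langle h',g_0\rangle\le0$ and $\|G(x)\|\le9\eta/8$,
$$\|F(x)\|^2=1+2\langle G(x),g_0\rangle+\|G(x)\|^2\le1-\eta^2\le1-4^{-Q}.$$
The bound on $2^p$ completes the proof of (ii).

(iii) If $A\ge C_1+2$, use (ii) with $\tau:=\max\{1,C_1K/A\}$. This succeeds because $e^{-C_1-A}\ge4e^{-2A}\ge1-\varepsilon^2$. If $A<C_1+2$, then $A/\varepsilon$ is bounded and (i) suffices.

Conversely, suppose that $N$ evaluations suffice. Theorem 2.2 gives $K<K_N(\varepsilon')$ for all $\varepsilon'>\varepsilon$. By (1.8) and continuity,
$$2K-1\le N\varepsilon\Gamma(\varepsilon)\le N\varepsilon\sqrt{1+A^2}\le\sqrt2NA.$$

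For the logarithmic term, fix a unit vector $e$ and consider
$$F(x)=\max\{-1,\min\{1,\langle x,e\rangle-b\}\}\,e\qquad(b\in[1,K]).\tag{2.6}$$
Each such $F$ is the $1$-Lipschitz gradient of a convex function, and $T=\mathrm{Id}-F$ satisfies (1.5) at $x_0=0$. Suppose that an interval of length $l\ge2$ of values of $b$ is consistent with the answers so far. For any query, there is a subinterval of length at least $l/2-1$ on which the answer is constant and has norm $1$. Since $l+2$ starts at $K+1$ and at worst halves, all $N$ queries can be made to fail when $2^{N+1}\le K+1$. ∎

### 2.4 Nonlinear conjugate gradient directions under the Wolfe-type conditions

We return to (1.2), with $y_n:=g_{n+1}-g_n$ and one of
$$\beta_n^{\mathrm{SD}}:=0,\qquad\beta_n^{\mathrm{PRP+}}:=\max\Big\{\frac{\langle g_{n+1},y_n\rangle}{\|g_n\|^2},0\Big\},\qquad\beta_n^{\mathrm{HS+}}:=\max\Big\{\frac{\langle g_{n+1},y_n\rangle}{\langle d_n,y_n\rangle},0\Big\}.$$
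Following [5], Theorems 2.4, 2.5 and 2.6(iv), (v) of [9] assume bounded iterates and sufficient descent. In smooth optimization, sufficient descent was dispensed with in [3].

**Theorem 2.4.** *Suppose that (1.2) and (1.3), with one of these formulas, generate an infinite sequence with $\langle g_n,d_n\rangle<0$ for all $n$.*

*(i) Then $\|g_n\|\to0$.*

*(ii) If $\langle g_n,d_n\rangle\le-\gamma\|g_n\|^2$ for some $\gamma>0$ and all $n$, then*
$$\|g_n\|\le\exp\{-\gamma^2\delta(1-\sigma)n/34\}\,\|g_0\|.$$
*For SD and HS+, $(x_n)$ then converges strongly to a fixed point at a linear rate.*

#### 2.4.1 Proof of Theorem 2.4

Put $r_n:=\|g_n\|$, $\rho_n:=-\langle g_n,d_n\rangle$, $\mu_n:=r_{n+1}/r_n$ and $q_n:=1-\mu_n^2$. By (1.3) and (1.9),
$$\delta\alpha_n\rho_n\le q_nr_n^2,\qquad(1-\sigma)\rho_n\le\langle y_n,d_n\rangle\le2\alpha_n\|d_n\|^2,\qquad\|y_n\|^2\le2\alpha_n\langle y_n,d_n\rangle.\tag{2.7}$$
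Also $2\langle g_{n+1},y_n\rangle=\|y_n\|^2-q_nr_n^2$ and $\|y_n\|\le(1+\mu_n)r_n$. For HS+, these relations give
$$\beta_n\le\alpha_n\Big(1-\frac{q_n}{(1+\mu_n)^2}\Big)=\frac{2\alpha_n\mu_n}{1+\mu_n}.\tag{2.8}$$
For PRP+, they give $\beta_n\le2\mu_n$ and $\beta_nr_n^2\le\alpha_n(\rho_n+\langle g_{n+1},d_n\rangle)$. Multiply the latter by $\beta_n$ and use $\beta_n\langle g_{n+1},d_n\rangle=r_{n+1}^2-\rho_{n+1}\le r_n^2$. In all three cases, we obtain
$$0\le\beta_n\le2\mu_n,\qquad\beta_n^2\le\alpha_n+2q_n/\delta.\tag{2.9}$$

(i) We claim that $2\rho_n-(1-\alpha_n)\|d_n\|^2\le16\alpha_n\rho_n/(1-\sigma)$. This is immediate if $\alpha_n\ge(1-\sigma)/8$. Otherwise, the left side is nonpositive by (2.7).

Put $\chi_n:=\|d_n+g_n\|^2$. Then $\chi_{n+1}=\beta_n^2\|d_n\|^2$ and $\|d_n\|^2=\chi_n+2\rho_n-r_n^2\le2\chi_n+2r_n^2$. The claim, (2.7) and (2.9) yield
$$\chi_{n+1}\le\Big(1+\frac{4q_n}\delta\Big)\chi_n-\Big(1-\frac{20q_n}{\delta(1-\sigma)}\Big)r_n^2.$$
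If the decreasing sequence $(r_n)$ had a positive limit, then $\sum q_n<\infty$. Dividing by the bounded products $\prod_{k\le n}(1+4q_k/\delta)$ and summing would give $\chi_n<0$ for large $n$, which is impossible.

(ii) The case $n=0$ shows that $\gamma\le1$, and (2.7) gives $\alpha_n\le q_n/(\gamma\delta)$. By (2.9),
$$(\beta_n/\mu_n)^2=\beta_n^2+q_n(\beta_n/\mu_n)^2\le7q_n/(\gamma\delta).$$
Put $\ell_n:=\max\{1,\|d_n\|/r_n\}$. From (2.7), $q_n\ge\gamma^2\delta(1-\sigma)/(2\ell_n^2)$. Since $(\sqrt2+\sqrt7)^2<17$,
$$\ell_{n+1}\le1+\frac{\beta_n}{\mu_n}\ell_n\le\ell_n\sqrt{\frac{17q_n}{\gamma^2\delta(1-\sigma)}}.$$
As $\ell_n\ge1=\ell_0$, the geometric mean of $q_0,\dots,q_{n-1}$ is at least $\gamma^2\delta(1-\sigma)/17$. So is their arithmetic mean. The rate follows from $r_n\le r_0\exp(-\frac12\sum_{k<n}q_k)$.

For SD and HS+, (2.8) gives $\beta_n\le\alpha_n(1-\gamma\delta\alpha_n/4)\le1-\gamma\delta/4$. Thus $\|d_{n+1}\|\le r_{n+1}+(1-\gamma\delta/4)\|d_n\|$, and the steps decay geometrically. The limit of $(x_n)$ is a fixed point because $r_n\to0$. ∎

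### 2.5 Comparison of the convergence rates

The rate in Theorem 2.4(ii) does not involve $K$. By Theorem 2.2, such a rate cannot hold for every nonexpansive mapping. The next theorem gives the best rate that does.

**Theorem 2.5.** *The function $K_N$ is an increasing bijection from $(0,1)$ onto $(1/2,\infty)$. Let $\Psi_N$ be its inverse, and let $K>1/2$.*

*(i) If $H$ is infinite-dimensional, then*
$$\inf_{N\text{-iteration methods}}\ \sup_{T\text{ satisfying (1.5)}}\ \frac{\|x-T(x)\|}{\|x_0-T(x_0)\|}=\Psi_N(K),$$
*where $x$ is the returned point.*

*(ii) $\Psi_N(K)\le\min\{1,2K/(N+1)\}$, with equality if and only if $4K^2=N+1$.*

*(iii) If $4K^2\le N+1$, then*
$$\Psi_N(K)=\sqrt{\frac{4K^2-1}{N^2+4K^2-1}},$$
*and Algorithm 2.1 with $\varepsilon=\Psi_N(K)$ attains this value with one evaluation per iteration. For fixed $K$, its outputs converge strongly to a fixed point as $N\to\infty$.*

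*Proof.* The function $K_N$ is continuous, with limits $1/2$ and $\infty$ at the ends of $(0,1)$. For $\varepsilon'<\varepsilon$, inserting $\min\{a,\operatorname{artanh}\varepsilon'\}$ into (1.7) shows that $K_N(\varepsilon')<K_N(\varepsilon)$.

(i) Apply Theorem 2.2 with $\varepsilon=\Psi_N(K)$, and Theorem 2.1 with any $\varepsilon>\Psi_N(K)$ and a sufficiently small $\Delta$.

(ii) For any real $b$, the Cauchy–Schwarz inequality with the unit vector $(\tanh b,1/\cosh b)$ and the bound $\cosh a\ge\cosh b+(a-b)\sinh b$ give
$$2K_N(\varepsilon)\ge\tanh b+N\varepsilon\{1+(A-b)\tanh b\}.$$
At $b=A$, the right side equals $(N+1)\varepsilon$ and has derivative $1-(N+1)\varepsilon^2$. Hence $2K_N(\varepsilon)>(N+1)\varepsilon$ unless $(N+1)\varepsilon^2=1$. In that case, $a=A$ and $2K_N(\varepsilon)=\sqrt{N+1}=(N+1)\varepsilon$.

(iii) Here $(N+1)\varepsilon^2\le1$, so $a=A$ and $4K^2=1+N^2\varepsilon^2/(1-\varepsilon^2)$. This gives the formula, and Theorem 2.1 gives attainment. The algorithm reduces to
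$$u^1=w=M(x_0)-\tfrac12(N-1)\varepsilon^2g_0,\qquad u^{n+1}=\tfrac1{n+1}w+\tfrac n{n+1}(T(u^n)+\varepsilon^2g_0).$$
Its output is within $2N\varepsilon^2\|g_0\|$ of the $(N-1)$st Halpern iterate from $M(x_0)$, and $N\varepsilon^2\to0$. Halpern's iterates converge strongly to the fixed point nearest their anchor [18]. ∎

## 3 Application of Algorithm 2.2 to constrained smooth convex optimization

Let $f\colon\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $C$ be a closed convex set on which $f$ attains its minimum. The minimizers are the fixed points of
$$T:=P_C(\mathrm{Id}-\lambda\nabla f),\qquad0<\lambda\le1/L.\tag{3.1}$$
Lee, Park and Ryu [12] proved that $k$ steps of FISTA followed by $k$ steps of FISTA-G return $x$ with
$$\|x-T(x)\|\le C_2\,\mathrm d(x_0,\mathrm{Fix}(T))/k^2,\tag{3.2}$$
where $C_2$ is an absolute constant. Their method accesses the problem only through $O(k)$ evaluations of $T$, and the order $k^{-2}$ is optimal. It reaches the ratio $\varepsilon$ in $O(\sqrt{K/\varepsilon})$ evaluations. The line search improves this by a factor that is unbounded as $\varepsilon\to1$.

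**Theorem 3.1.** *Let $K\ge2$ and $\varepsilon\in(0,1)$. Over all dimensions and all mappings (3.1) satisfying (1.5), the least number of evaluations of $T$ with which a deterministic method can guarantee $\|F(x)\|\le\varepsilon\|g_0\|$ is*
$$\Theta\Big(\sqrt{\frac K{\operatorname{artanh}\varepsilon}}+\log K\Big).$$

### 3.1 Proof of the upper bound

With $w:=(s-\alpha)g_0$, we have $S_{s,\alpha}=P_{\tilde C}(\mathrm{Id}-\nabla\tilde f)$, where
$$\tilde C:=\frac{w+sC}{1+s},\qquad\tilde f:=\frac{s\lambda f+\frac12\|\cdot-w\|^2}{1+s}.$$
The gradient of $\tilde f$ is $1$-Lipschitz. So (3.2) applies to $S_{s,\alpha}$ and produces a probe in $O(\sqrt s)$ evaluations of $T$. Algorithm 2.2 then costs $O(\sum_{k\le p}\sqrt{s_k})=O(\sqrt\tau+\log K)$ evaluations. If $A\ge C_1+2$, choose $\tau$ as in the proof of Theorem 2.3(iii). Otherwise, apply (3.2) to $T$ directly. ∎

### 3.2 Proof of the lower bound by constrained quadratic programming

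The mappings (2.6) are of the form (3.1) and give the logarithmic term. For the other term, we add one convex constraint to the usual tridiagonal quadratic. On $\mathbb R^{N+1}$, with $v_{N+1}:=0$, let
$$f(\xi,v):=-\xi+\frac18\sum_{j=1}^N(v_j-v_{j+1})^2,\qquad C:=\big\{(\xi,v):v_1\ge\theta(e^{(\xi-1)/\tau}-1)\big\},$$
where $\tau:=16N^2$ and $\theta:=8N^{3/2}/\cosh A$. Take $\lambda=L=1$. Then $T$ has property (i) of Lemma 2.4.

Let $x\in X_N$. Write $F(x)=(F_0,\dots,F_N)$, $v_1^+:=v_1-F_1$ and $\eta:=\|(F_1,\dots,F_N)\|$. The optimality condition for the projection provides $\nu\ge0$ with
$$F(x)=\nabla f(x)+\nu\big((v_1^++\theta)/\tau,-1,0,\dots,0\big).$$
Since $v_N=0$, summation gives $\sum_{j\ge1}F_j=-\nu$ and $\sum_{j\ge1}(j-1)F_j=-v_1/4$. Hence $\nu\le\sqrt N\eta$ and $|v_1^+|\le4N^{3/2}\eta$. It follows that
$$\|F(x)\|^2\ge1-\frac{2\nu(v_1^++\theta)}\tau+\eta^2\ge1+\frac{\eta^2}2-\frac\eta{\cosh A}\ge1-\frac1{2\cosh^2A}>\varepsilon^2.$$

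The optimality conditions for minimizing $f$ over $C$ hold at the point given by
$$v_1>0,\quad v_1(v_1+\theta)=64N^3,\quad v_j=\frac{N+1-j}Nv_1,\quad\xi=1+\tau\log(1+v_1/\theta).$$
Since $v_1\le8N^{3/2}$, this point has norm at most $1+16N^2\log(1+\cosh A)+8N^2\le25N^2(1+A)$. For $\varepsilon\ge1/2$, this is at most $75N^2A$.

For $\varepsilon<1/2$, dilate the instance for $1/2$ by the factor $2\varepsilon$. Then add an unconstrained coordinate $y$, disclosed to the method, with objective $\frac12(y-\sqrt{1-4\varepsilon^2})^2$. In both cases $\|g_0\|=1$, a solution lies within $1+80N^2A$ of the origin, and the residual exceeds $\varepsilon$ whenever $v_N=0$.

The embedding in the proof of Theorem 2.2 preserves the form (3.1), with objective $f\circ U^*$ and constraint set $U(C)$. For single-point queries, it needs at most $2N+2$ dimensions. Thus $N$ evaluations are insufficient whenever $1+80N^2A\le K$. ∎

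## 4 Conclusion and Future Work

We replaced the conditional estimate (1.4) by the exact minimax relative residual $\Psi_N(K)$. It holds for every nonexpansive mapping and is strictly smaller than Halpern's bound except at one value of $K$ for each $N$. We also determined, up to absolute constants, the number of evaluations needed for nonexpansive mappings and for projected gradient mappings. For three of the directions in [9], we proved linear convergence under the Wolfe-type conditions and sufficient descent.

Several questions remain open. When $4K^2>N+1$, Algorithm 2.1 uses more than one trial point per iteration, and we do not know the exact value for methods limited to one. The constants in Algorithm 2.2 are large and have not been optimized. The lower bounds concern deterministic methods only. Finally, Theorem 2.4 does not cover the Fletcher–Reeves and Dai–Yuan directions, nor does it assert convergence of the PRP+ iterates.
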